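\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\operatorname*{\mathbb{E}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}
\newcommand{\class}[1]{\textup{#1}}
\newcommand{\reg}[1]{\mathsf{#1}}
\def\F{\mathcal{F}}
\def\P{\mathcal{P}}
\def\L{\mathcal{L}}

\begin{document}
\title{\bf A Dichotomy for the Parallel Solution of Semidefinite Programs
with Partial Trace Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which systems of partial trace constraints allow a semidefinite
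program to be solved in parallel. Consider density operators on a fixed number
of registers of arbitrary dimensions. Every system of homogeneous linear
equations built from the operations ``discard a register and replace it by the
maximally mixed state'' is described by a family of forbidden sets of
registers. Call the system \emph{tame} if the forbidden sets and the remaining
sets are both closed under unions of intersecting members. For a tame system,
approximate feasibility can be converted to exact feasibility with an error
independent of the dimensions, and the multiplicative weight update method
approximates the optimum in \class{NC}. For every other system the conversion
is impossible, and approximating the optimum of a succinct instance within an
absolute constant is \class{EXP}-hard. This answers, for all such constraints,
a question of Wu.

The theorem also applies to problems outside its original setting. A prover
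with indefinite causal order raises the power of quantum interactive proofs
from \class{PSPACE} to \class{EXP}. Unless these two classes coincide, no
\class{NC} algorithm can tell whether two quantum measurements are compatible
or remain incompatible under a constant amount of noise.
\end{abstract}

\section{Introduction}\label{sec:intro}

Semidefinite programs (SDPs) are not expected to have fast parallel algorithms
in general, since even approximating a linear program is
\class{P}-hard~\cite{Ser91}. The exceptions matter in quantum complexity
theory. An \class{NC} algorithm applied to an SDP of exponential size can be
simulated in polynomial space~\cite{Bor77}, and this is how
$\class{QIP(2)}\subseteq\class{PSPACE}$~\cite{JUW09} and
$\class{QIP}=\class{PSPACE}$~\cite{JJUW11} were proved. Both algorithms use the
multiplicative weight update method~\cite{Kal07}.

Wu~\cite{Wu10} gave a common framework for these results. One replaces the
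constraints by a trace norm penalty, computes the equilibrium value of the
resulting game, and converts an approximately feasible solution to an exactly
feasible one. The difficulty is in the last step. Wu carried it out for a
single partial trace and for the program of \class{QMAM}, and posed as a major
open problem to understand which constraints can be treated. Gutoski and
Wu~\cite{GW13} extended the framework to chains of partial traces and obtained
$\class{QRG(2)}=\class{PSPACE}$.

In this paper we classify all constraints that are built from partial traces
alone. Let $\reg X_1,\dots,\reg X_k$ be registers and let $\tau$ denote the
maximally mixed state. Define
\[
 \mathcal T_i(M)=\tau_{\reg X_i}\otimes\Tr_{\reg X_i}M,\qquad
 \P_T=\prod_{i\in T}(\mathrm{id}-\mathcal T_i)\prod_{i\notin T}\mathcal T_i
 \quad(T\subseteq[k]).
\]
The $\P_T$ are mutually orthogonal projections that sum to the identity. Every
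linear combination of compositions of the $\mathcal T_i$ is a linear
combination of the $\P_T$. Hence any satisfiable system of homogeneous
equations formed in this way says that $\P_T\rho=0$ for all $T$ in some family
$\F$ of nonempty sets. We call these sets \emph{forbidden} and the other
nonempty sets \emph{allowed}, and put $\P_\F=\sum_{T\in\F}\P_T$. The family is
fixed. The input consists of the dimensions and an operator $0\le R\le I$.

\begin{center}
\underline{Problem SDP$(\F)$}\vspace{-3mm}
\begin{align*}
 \text{maximize:}\quad&\ip R\rho\\
 \text{subject to:}\quad&\P_\F\rho=0,\\
 &\rho\in\mathrm D(\reg X_1\otimes\dots\otimes\reg X_k).
\end{align*}
\end{center}

Write $K_\F$ for the feasible set and $v_\F(\rho)=\|\P_\F\rho\|_1$ for the
\emph{violation} of a state. Let $\class{QMA}_\F$ be the class of languages
with a polynomial-time quantum verifier whose witness ranges over $K_\F$, with
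completeness $c$ and soundness $s$ satisfying $c-s\ge1/\mathrm{poly}$.

\begin{definition}
The family $\F$ is \emph{tame} if the union of two intersecting forbidden sets
is always forbidden and the union of two intersecting allowed sets is always
allowed. Otherwise it is \emph{wild}.
\end{definition}

\begin{theorem}\label{thm:main}
There is an absolute constant $\varepsilon_0>0$ such that the following holds
for every $k$ and $\F$.
\begin{enumerate}
\item If $\F$ is tame, every state $\rho$ is within $C\,v_\F(\rho)^\gamma$ of
$K_\F$ in trace norm, where $C,\gamma>0$ depend only on $k$. The optimum of
SDP$(\F)$ can be approximated to inverse polylogarithmic precision in
\class{NC}, and $\class{QMA}_\F\subseteq\class{PSPACE}$.
\item If $\F$ is wild, there are states of arbitrarily small violation at
distance at least $\varepsilon_0$ from $K_\F$. Moreover
$\class{QMA}_\F=\class{EXP}$, even with $c-s\ge\varepsilon_0$. No \class{NC}
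algorithm approximates SDP$(\F)$ within $\varepsilon_0/3$ unless
$\class{EXP}=\class{PSPACE}$.
\end{enumerate}
\end{theorem}

Thus Wu's conversion exists exactly for the tame families, and where it does
not exist no other parallel method is likely to succeed. Here are some
examples, with maps represented by their normalized Choi states.

\begin{center}\small
\begin{tabular}{p{5.0cm}p{5.0cm}l}
feasible set&forbidden sets&\\\hline
$\Tr_Y\rho=\tau_A\otimes\sigma_X$ for some $\sigma$ (\class{QMAM})&$A$, $AX$&tame\\
unital channels $X\to Y$&$X$, $Y$&tame\\
strategies with a fixed order of messages~\cite{GW07}&sets whose last register is an input&tame\\
all two-register marginals maximally mixed, $k\ge3$&sets of size at most two&wild\\
no-signaling channels $XY\to AB$&$X$, $Y$, $XY$, $AY$, $BX$, $AXY$, $BXY$&wild\\
bipartite processes~\cite{OCB12}&all except $A_I$, $B_I$, $A_IB_I$, $A_OB_I$, $A_IB_O$, $A_IA_OB_I$, $A_IB_IB_O$&wild
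\end{tabular}
\end{center}

A wild family fails the definition in one of two ways. The no-signaling
channels, whose complexity was raised by Ito~\cite{Ito10}, illustrate the
first: $AXY$ and $BXY$ are forbidden and their union is allowed. Processes
illustrate the second: $A_IA_OB_I$ and $A_IB_IB_O$ are allowed and their union
is forbidden. The second obstruction needs an additional construction, which
has two consequences.

Consider a verifier with two laboratories. Each receives one register from the
prover and returns one, keeping a private memory, and at the end the memories
are measured jointly. If the prover visits the laboratories in a definite or
random order, this is an ordinary quantum interactive proof and the language is
in \class{PSPACE}~\cite{JJUW11}. The \emph{processes} of Oreshkov, Costa and
Brukner~\cite{OCB12} describe all ways of connecting the laboratories that are
consistent with quantum theory inside each of them, with no order assumed.

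\begin{cor}\label{cor:process}
If the prover may use any bipartite process, these proof systems decide exactly
\class{EXP}.
\end{cor}

Two measurements are \emph{compatible} if they are the marginals of one joint
measurement.

\begin{cor}\label{cor:jm}
There is a constant $\eta>0$ for which it is \class{EXP}-hard to distinguish,
given circuits for two measurements, between the following cases: they are
compatible; they are incompatible even if each outputs a uniformly random
outcome with probability $\eta$.
\end{cor}

Several ingredients come from earlier work. The maps $\mathcal T_i$ are a
standard tool for describing processes~\cite{ABC15}. The algorithm in the tame
case is that of~\cite{Wu10}, and the conversion uses a filter of Datta and
Renner~\cite{DR09}. Drescher and Fawzi~\cite{DF13} showed that nested or
disjoint marginals can be smoothed simultaneously, and Collins~\cite{Col26}
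recently refuted their conjecture for overlapping marginals. These are the
closest results we know to the statements about conversion in
Theorem~\ref{thm:main}. Our hardness proof follows an exponentially long
computation through its low-degree extension, as in~\cite{FK97,KRR14}. It then
uses instantaneous nonlocal computation~\cite{Vai03}, in a variant of
Speelman's protocol for circuits of small $T$-depth~\cite{Spe16}, to turn two
unrelated marginal constraints into partial traces. Testing a large state
through an expander of constant degree is an idea from~\cite{AHL14}.

Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:tame} treats
the tame case. Section~\ref{sec:hard} constructs a hard family of projections,
which Section~\ref{sec:wild} uses for both obstructions. Open problems are in
Section~\ref{sec:open}.

Two conventions apply throughout. Statements about \class{NC} refer to
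explicitly given matrices, while in Sections~\ref{sec:hard} and~\ref{sec:wild}
``efficient'' means polynomial in the length of the string $x$. Numerical
precision is left to Appendix~\ref{app:precision}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Useful Lemmas and Facts}

We write $\tr=\Tr/\dim$ for the normalized trace, $\rho_S$ for a marginal, and
$\E$ for a uniform average. The range $\L_T$ of $\P_T$ consists of the
operators that act as the identity outside $T$ and have zero partial trace over
each register in $T$. The map $\P_\F$ is self-adjoint and has norm at most
$3^k$ for both the trace norm and the spectral norm. If $\F|_S$ denotes the
members of $\F$ contained in $S$, then $\P_{\F|_S}\rho_S$ is a partial trace of
$\P_\F\rho$, so
\begin{equation}\label{eq:mono}
 v_{\F|_S}(\rho_S)\le v_\F(\rho).
\end{equation}
The next two lemmas are proved in Appendix~\ref{app:lemmas}.

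\begin{lemma}\label{lem:local}
For states $\rho$ on $\reg X\otimes\reg Y$ and $\sigma$ on $\reg X$, there is a
channel $\Lambda$ on $\reg X$ with $\Lambda(\rho_{\reg X})=\sigma$ and
$\|(\Lambda\otimes\mathrm{id})\rho-\rho\|_1\le2\|\rho_{\reg X}-\sigma\|_1^{1/2}$.
\end{lemma}

\begin{lemma}\label{lem:group}
Let $G_1,G_2,G_3\subseteq[k]$ be disjoint and nonempty, and let
$\F'=\{J\subseteq[3]:\bigcup_{j\in J}G_j\in\F\}$. For any three registers of
qubits there are a channel $\mathcal E$ from them to $k$ registers and an
efficient channel $\mathcal D$ in the other direction such that
$\mathcal{DE}=\mathrm{id}$, $\P_\F\mathcal E=\mathcal E\P_{\F'}$ and
$\mathcal D\P_\F=\P_{\F'}\mathcal D$.
\end{lemma}

\begin{fact}[\cite{Val79}]\label{fact:det}
From a Boolean formula one can compute in polynomial time a square matrix
$B(z)$ over $\mathbb F_2$, with entries affine in $z$, that is invertible
exactly when $z$ satisfies the formula.
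\end{fact}

\begin{fact}[Margulis, Gabber and Galil; see~\cite{HLW06}]\label{fact:exp}
There is $\lambda_0<1$ such that, for every even length, there are eight
efficiently computable and invertible permutations of the bit strings of that
length whose average has norm at most $\lambda_0$ on the orthogonal complement
of the uniform vector.
\end{fact}

\subsection{Multiplicative Weights Update Method}

\begin{fact}[\cite{Kal07}]\label{fact:mmw}
For $0<\delta\le r$ and dimension $d$ there are a step size
$\beta=\Theta(\delta/r^2)$ and a number of rounds $O(r^2\delta^{-2}\log d)$
with the following property. If the Hermitian operators $N^{(t)}$ have norm at
most $r$ and $\rho^{(t)}$ is the state proportional to
$\exp(\beta\sum_{u<t}N^{(u)})$, then for every state $\rho$,
\[
 \E_t\ip{N^{(t)}}{\rho^{(t)}}\ge\E_t\ip{N^{(t)}}{\rho}-\delta.
\]
\end{fact}

\section{Tame Case}\label{sec:tame}

\subsection{From Approximate to Exact Feasibility}

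\begin{theorem}\label{thm:round}
For each $k$ there are $C\ge1$ and $0<\gamma\le1$ such that, for every tame
$\F$, every state $\rho$ is within $C\,v_\F(\rho)^\gamma$ of $K_\F$.
\end{theorem}

\begin{proof}
We use induction on $k$, noting that restrictions of tame families are tame.
Let $v=v_\F(\rho)$. Constants may depend on $k$, and we may assume that $v$ is
positive and small.

\emph{Suppose $[k]$ is allowed.} By tameness the maximal forbidden sets
$S_1,\dots,S_t$ are disjoint. A state is feasible exactly when its marginal on
each $S_i$ is feasible for $\F|_{S_i}$. By \eqref{eq:mono} and induction,
$\rho_{S_i}$ is within $O(v^{\gamma'})$ of such a feasible state $\sigma_i$,
where $\gamma'$ is the exponent for fewer registers. Apply
Lemma~\ref{lem:local} to each $S_i$ in turn. A channel on $S_i$ leaves the
other marginals unchanged, so the result is feasible. It is within
$O(v^{\gamma'/2})$ of $\rho$.

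\emph{Suppose $[k]$ is forbidden.} Now the maximal allowed sets
$S_1,\dots,S_t$ are disjoint. If $t=0$ then $\|\rho-\tau\|_1=v$. Otherwise let
$d$ be the total dimension and put
\[
 Y_i=\dim(S_i)\,\rho_{S_i}-I,\qquad W=I+\textstyle\sum_iY_i .
\]
We have $\rho-W/d=\P_\F\rho-\sum_i(\P_{\F|_{S_i}}\rho_{S_i})\otimes\tau$, whose
trace norm is at most $e=(t+1)v$. In particular the negative part satisfies
$\tr W_-\le e$.

Under $\tr$, the $Y_i$ are independent random variables with mean zero and
values at least $-1$. Let $\eta=e^{1/(t+1)}\le1/2$, and let $q_i$ be the least
number with $\Pr[Y_i\le q_i]\ge\eta$. Then $|q_i|\le1$ and
$\Pr[Y_i<q_i]<\eta$, so $\tr(q_i-Y_i)_+\le2\eta$. With probability at least
$\eta^t$ we have $Y_i\le q_i$ for all $i$, so
$(1+\sum_iq_i)_-\le e/\eta^t=\eta$. Therefore
\[
 W'=\big(1+\textstyle\sum_iq_i\big)_+I+\sum_i(Y_i-q_i)_+
\]
satisfies $W'\ge W$ and $\tr(W'-W)\le(2t+1)\eta$. Normalizing $W'$ gives a
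mixture $\rho'=\sum_ip_i\,\omega_i\otimes\tau$ within $O(\eta)$ of $\rho$,
where $\omega_i$ is a state on $S_i$.

The marginal of $\rho'$ on $S_i$ is $p_i\omega_i+(1-p_i)\tau$. By
\eqref{eq:mono}, $p_i\,v_{\F|_{S_i}}(\omega_i)=O(\eta)$. Replace each
$\omega_i$ by the feasible state given by induction. The new mixture is in
$K_\F$. Since $p_i\le p_i^{\gamma'}$, it differs from $\rho'$ by
$O(\eta^{\gamma'})$.
\end{proof}

\subsection{Solution to the Optimization Problem}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Let $\mathrm{opt}$ be the optimum and $\alpha=C^{1/\gamma}\delta^{1-1/\gamma}$.
Then $Cv^\gamma\le\delta+\alpha v$ for all $v\ge0$. By
Theorem~\ref{thm:round}, every state satisfies
\begin{equation}\label{eq:pen}
 \ip R\rho-\alpha\,v_\F(\rho)\le\mathrm{opt}+\delta .
\end{equation}
Run the method of Fact~\ref{fact:mmw} with $r=1+3^k\alpha$ and
\[
 \Pi^{(t)}=\operatorname{sign}(\P_\F\rho^{(t)}),\qquad
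 N^{(t)}=R-\alpha\,\P_\F\Pi^{(t)},
\]
and return $\E_t\ip{N^{(t)}}{\rho^{(t)}}$. Each term is the left side of
\eqref{eq:pen} at $\rho^{(t)}$, so the output is at most
$\mathrm{opt}+\delta$. An optimal $\rho^\star$ has
$\ip{N^{(t)}}{\rho^\star}=\mathrm{opt}$ for all $t$, so the output is at least
$\mathrm{opt}-\delta$.

There are $\mathrm{poly}(1/\delta)\log d$ rounds, each of which is in
\class{NC}. For $\class{QMA}_\F$, the entries of $R$ can be computed from the
verifier's circuit in polynomial space, and the containment in \class{PSPACE}
follows from~\cite{Bor77}.
\end{proof}

\section{A Hard Family of Projections}\label{sec:hard}

Fix $L\in\class{EXP}$, a polynomial $p$ and an input $x$, and let
$\epsilon=2^{-p(|x|)}$. Constants in $O(\cdot)$ are absolute. We call the bit
strings $a$ and $b$ below \emph{keys}.

\begin{theorem}\label{thm:family}
One can efficiently construct key lengths, a register $\reg C$ of qubits, and a
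circuit that measures projections $P_{ab}$ on $\reg C$, with these properties.
\begin{enumerate}
\item If $x\in L$, there are states $\rho_{ab}$ supported on $P_{ab}$ with
$\E_b\rho_{ab}=\tau$ for all $a$ and $\E_a\rho_{ab}=\tau$ for all $b$. For
every $x$, these equations can be met up to $O(\epsilon)$ in trace norm.
\item If $x\notin L$, there are $D_{ab},D'_{ab}\ge0$ supported on $P_{ab}$ and
operators $Y_a,Y'_b$ with
\[
 P_{ab}\le D_{ab}+D'_{ab},\qquad D_{ab}\le Y_a,\qquad D'_{ab}\le Y'_b .
\]
For some $\delta,\delta'=O(\epsilon)$ we have $\tr Y_a=\delta$,
$\E_aY_a=\delta I$, $\tr Y'_b=\delta'$ and $\E_bY'_b=\delta'I$.
\item We have $\tr P_{ab}\le\epsilon$ and $P_{ab}=\E_\kappa S_{ab}(\kappa)$,
where $S_{ab}$ is a representation of a group of bit strings of the form
\[
 S_{ab}(\kappa)\ket w=(-1)^{\theta(w,\kappa,a,b)}\ket{\pi_{b,\kappa}(w)} .
\]
Here $\theta$ is an efficiently computed polynomial of bounded degree over
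$\mathbb F_2$, and the efficient permutation $\pi_{b,\kappa}$ does not depend
on $a$.
\end{enumerate}
\end{theorem}

We first express membership in $L$ by linear equations, and then by support
conditions in two bases. These become constraints on two marginals, one before
and one after a shallow circuit. Finally we encrypt the state so that each key
reveals just one of the two marginals.

\subsection{Linear Equations}

\begin{lemma}\label{lem:linear}
One can efficiently construct a Boolean circuit $\sigma(v,c,j)$ such that the
matrix $M_{cv}=\sum_j(-1)^{\sigma(v,c,j)}$, with $N$ columns, has these
properties. If $x\in L$ then $Mu=0$ for some $u\in\{\pm1\}^N$. If $x\notin L$,
there are weights $\omega_v\ge0$ of average at most $\epsilon$ with
\[
 \|u\|^2\le\sum_v\omega_v|u_v|^2+6N\|Mu\|^2\qquad\text{for all }u\in\mathbb C^N.
\]
\end{lemma}

\begin{proof}
The computation on $x$ is a circuit with gate values $g_0=0$ and
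$g_t=1-g_{i_t}g_{j_t}$ for $1\le t\le t_*<2^m$. Here $m$ is polynomial,
$i_t,j_t<t$ are efficiently computable, and $g_{t_*}=1$ exactly when $x\in L$.
Construct a field $\mathbb F$ of size $q=2^{\mathrm{poly}}$~\cite{Sho90} such
that $\lambda=2mt_*/(q-2)$ satisfies $4\lambda^2\le\epsilon/2$.

Identify $t$ with a point of $\{0,1\}^m\subseteq\mathbb F^m$ and let $\delta_t$
be its multilinear indicator. Put $f_t=\sum_{t'\le t}g_{t'}\delta_{t'}$. For
$w\in\mathbb F^m$ consider the curve
\[
 \gamma_{t,w}(s)=(1-s)i_t+s\,j_t+s(1-s)w .
\]
For a univariate polynomial $h$ of degree at most $2m$, let
$h^+=h+(1-h(0)h(1))\,\delta_t\circ\gamma_{t,w}$. The added term vanishes at $0$
and $1$, so $h\mapsto h^+$ is injective. It sends
$h_{t,w}=f_{t-1}\circ\gamma_{t,w}$ to $f_t\circ\gamma_{t,w}$.

Introduce a variable $u_*$. Let $\phi(0,z,0)=u_*$, and let every other
$\phi(t,z,y)$, for $0\le t\le t_*$, $z\in\mathbb F^m$ and $y\in\mathbb F$, be
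the mean of two new variables. Define
\[
 \Delta_{t,w,h}=\sum_{s\ne0,1}\Big(\phi\big(t-1,\gamma_{t,w}(s),h(s)\big)
 -\phi\big(t,\gamma_{t,w}(s),h^+(s)\big)\Big),
\]
where the second term is omitted if $t=t_*$ and $h(0)h(1)\ne0$. For each
$(t,w,h)$ we impose that $2\Delta_{t,w,h}$ equals the sum of $4m$ new
variables. Finally we add dummy variables with equations $u_v=u_*$, until $N$
is a power of two and the dummies form a fraction at least $1-\epsilon/2$ of
all variables.

Each equation is a sum of terms $0$ or $\pm u_v$ that are efficiently
computable from an index of polynomial length. Let $j$ consist of this index
and one more bit. Choose $\sigma$ so that the two values of the bit both give
the sign of the term if it involves $u_v$, and give opposite signs otherwise.
The rows of $M$ are then twice our equations.

If $x\in L$, let $\phi(t,z,y)$ indicate whether $f_t(z)=y$. For $h=h_{t,w}$ no
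term is omitted and $\Delta_{t,w,h}=0$. For any other $h$, both sums count the
agreements of two distinct polynomials, so $|\Delta_{t,w,h}|\le2m$. All
equations can therefore be satisfied by signs.

Suppose $x\notin L$, and let $u$ be arbitrary. For $s\ne0,1$ and uniform $w$,
the point $\gamma_{t,w}(s)$ is uniform. Hence, with
$\Phi_t=\E_z\phi(t,z,f_t(z))$, we have
$\E_w\Delta_{t,w,h_{t,w}}=(q-2)(\Phi_{t-1}-\Phi_t)$. For $t=t_*$ the term
$\Phi_t$ is absent. The sum telescopes to
\[
 (q-2)\,u_*=\sum_t\E_w\Delta_{t,w,h_{t,w}} .
\]
So $|u_*|\le\lambda\sum_v\nu_v|u_v|+\|Mu\|$ for a probability vector $\nu$ that
does not depend on $u$. Every dummy then satisfies
$|u_v|^2\le4\lambda^2\sum_{v'}\nu_{v'}|u_{v'}|^2+6\|Mu\|^2$. Take
$\omega_v=4\lambda^2N\nu_v$, plus $1$ if $v$ is not a dummy.
\end{proof}

\subsection{Support Conditions in Two Bases}

Let $H$ be the Hadamard transform, and let $\Pi_{\bar\Omega}$ project onto the
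strings outside a set $\Omega$.

\begin{lemma}\label{lem:support}
One can efficiently construct Boolean formulas for sets
$\Omega,\Omega'\subseteq\{0,1\}^{n+\ell}$, where $\Omega$ is the graph of a
function $\{0,1\}^n\to\{0,1\}^\ell$, with these properties. Call a unit vector
\emph{flat} if all its entries on $\Omega$ have modulus $2^{-n/2}$.
\begin{enumerate}
\item Every flat $\xi$ has $\|\Pi_{\bar\Omega'}H\xi\|^2\le\epsilon$. If
$x\in L$, some flat $\xi$ has $\Pi_{\bar\Omega'}H\xi=0$.
\item If $x\notin L$, there are weights $\omega_z\ge0$ on $\Omega$ of average
at most $4\epsilon$ such that, with $K_0=2^{O(n+\ell)}$,
\begin{equation}\label{eq:cover}
 I\le\Big(\sum_{z\in\Omega}\omega_z\pr z+K_0\Pi_{\bar\Omega}\Big)
 +K_0H\Pi_{\bar\Omega'}H .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For $y=(v,c,j)\in\{0,1\}^n$, let $w(y)\in\{0,1\}^\ell$ list the values of all
gates of $\sigma$, with the output last. Pad the circuit so that
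$2^{1-\ell}\le\epsilon$. Let $\Omega$ be the graph of $w$; its formula checks
every gate. Let $\Omega'$ consist of the strings
$(\hat v,\hat c,\hat j,\hat w)$ that satisfy neither of the conditions
\[
 \text{(i) }\hat w=0\text{ and }(\hat c,\hat j)\ne0,\qquad
 \text{(ii) }\hat w=(0,\dots,0,1)\text{ and }(\hat v,\hat j)=0 .
\]
Up to a scalar, the entries of $H\xi$ with $\hat w=0$ are the Fourier
coefficients of $F(y)=\sum_w\xi(y,w)$. Those in (ii) are the Fourier
coefficients of $F'(c)=\sum_{v,j,w}(-1)^{w_\ell}\xi(v,c,j,w)$. So (i) concerns
the dependence of $F$ on $(c,j)$, and (ii) concerns all of $F'$.

If $\xi$ is flat, each value of $\hat w$ carries mass $2^{-\ell}$ in $H\xi$,
and only two values occur outside $\Omega'$. If $x\in L$, take
$\xi(y,w(y))=2^{-n/2}u_v$ with $u$ from Lemma~\ref{lem:linear}. Then $F$
depends only on $v$ and $F'=2^{-n/2}Mu=0$. This proves part 1.

For part 2, take any $\xi$ and let
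$\eta^2=\|\Pi_{\bar\Omega}\xi\|^2+\|\Pi_{\bar\Omega'}H\xi\|^2$. Write $\approx$
for equality up to $2^{O(n+\ell)}\eta$. With $u_v=\E_{c,j}F(v,c,j)$ we have
$\xi(y,w(y))\approx F(y)\approx u_v$ by (i). Hence $(Mu)_c\approx F'(c)\approx0$
by (ii). Lemma~\ref{lem:linear} and $\omega_v\le2^n$ give
\[
 \|\xi\|^2\le2\sum_y|u_v|^2+2^{O(n+\ell)}\eta^2
 \le4\sum_y\omega_v|\xi(y,w(y))|^2+2^{O(n+\ell)}\eta^2,
\]
which is \eqref{eq:cover}.
\end{proof}

\subsection{Evaluating a Circuit without Communication}

Call a circuit \emph{shallow} if it has a bounded number of layers, each of
which is a set of Hadamard gates, a CNOT circuit, or a diagonal gate
$(-1)^{f(y)}$ with $f$ of degree at most three.

\begin{lemma}\label{lem:nonlocal}
Let $G$ be a shallow circuit on a register $\reg W$, and let $\reg R$ be some of
its qubits. One can efficiently compute polynomial maps
$\mathbf s,\mathbf x,\mathbf z$ of bounded degree in two strings $\alpha,\beta$
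such that the isometries
\[
 E_\beta=2^{-|\alpha|/2}\sum_\alpha\ket\alpha\otimes\Sigma_{\alpha\beta}G,
 \qquad\Sigma_{\alpha\beta}=(-1)^{\mathbf s}X^{\mathbf x}Z^{\mathbf z},
\]
have the following property. There is a unitary $O$, from $\reg R$ together
with further qubits onto the $\alpha$ register, such that for all operators $Y$
on $\reg R$ and states $\omega$ on $\reg W$, with $Y^O=O(Y\otimes I)O^*$,
\begin{equation}\label{eq:nonlocal}
 Y^OE_\beta=E_\beta Y,\qquad\bra\alpha Y^O\ket\alpha=\tr Y,\qquad
 \E_\beta\Tr_{\reg W}(E_\beta\omega E_\beta^*)=O(\omega_{\reg R}\otimes\tau)O^*.
\end{equation}
\end{lemma}

\begin{proof}
We describe a protocol for a helper, who holds $\reg R$, and a host, who holds
the rest of $\reg W$. They share EPR pairs and never communicate. Their
measurement outcomes so far are $\alpha$ and $\beta$ respectively. We maintain
the invariant that the host holds all the data, and that the Kraus operator for
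$(\alpha,\beta)$ is
$2^{-(|\alpha|+|\beta|)/2}(-1)^{\mathbf s}X^{\mathbf x}Z^{\mathbf z}G'$. Here
$G'$ is the part of $G$ processed so far, and $\mathbf s,\mathbf x,\mathbf z$
have bounded degree.

The helper first teleports $\reg R$ to the host, without sending the outcomes.
This establishes the invariant. The host applies Hadamard and CNOT layers
directly. Moving them past the Pauli operator changes $\mathbf x,\mathbf z$
linearly and adds a quadratic function of them to $\mathbf s$.

For a layer $(-1)^f$, it suffices to multiply the host's basis state $\ket y$
by $(-1)^{f(y+\mathbf x)}$, up to an exponent that is affine in $y$ and of
bounded total degree. Such an error can be absorbed in $\mathbf s$ and
$\mathbf z$. The required exponent is a sum of polynomially many monomials
$f_1(\alpha)f_2(\beta)y_{i_1}\cdots y_{i_r}$ with $r\le3$.

For a monomial with $r\ge2$, use $r$ new EPR pairs and let
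$u=(f_2(\beta)y_{i_1},y_{i_2},\dots,y_{i_r})$. The host adds $u$ to his halves
and measures them, with outcome $\beta'$. The helper's halves now contain
$h=u+\beta'$. She applies $(-1)^{f_1(\alpha)h_1\cdots h_r}$ and measures in the
Hadamard basis, with outcome $\alpha'$. The effect on the data is
\[
 \ket y\mapsto2^{-r}(-1)^{f_1(\alpha)\prod_i(u_i+\beta'_i)
 +\alpha'\cdot(u+\beta')}\ket y .
\]
The exponent is the desired monomial plus terms of smaller degree in $y$ and no
larger total degree. Treat all monomials with $r=3$, add the new terms to the
required exponent, and then treat all monomials with $r=2$. What remains is
affine in $y$. The number of layers is bounded, so all degrees stay bounded and
the protocol has polynomial size.

The helper's adaptive measurements amount to one measurement of all her qubits
in an orthonormal basis $\{\eta_\alpha\}$. Let
$O=\sum_\alpha\ket\alpha\bra{\eta_\alpha}$. If $K_\beta$ are the host's Kraus
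operators and $\Phi$ is the state of the EPR pairs, the invariant says
\[
 E_\beta\varphi=2^{|\beta|/2}(O\otimes K_\beta)(\varphi\otimes\Phi).
\]
This gives the first identity in \eqref{eq:nonlocal}, and
$\sum_\beta K_\beta^*K_\beta=I$ gives the third. The second holds because each
$\eta_\alpha$ is maximally entangled between $\reg R$ and the other qubits.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:family}}

\paragraph{Two marginals.}
Choose $m_0$ with $K_02^{n+\ell-m_0}\le\epsilon$. By Fact~\ref{fact:det} and a
direct sum of $m_0$ copies, there is an affine matrix $B_1(z)$ that is
invertible on $\Omega$ and has corank at least $m_0$ elsewhere. Let $B_2$ be
such a matrix for $\Omega'$. For an $r\times r$ matrix $B$, put
\[
 \chi(B)=2^{-r}\sum_{u,u'}(-1)^{u^{\mathsf T}Bu'}\ket u\ket{u'} .
\]
The first marginal of $\chi(B)$ is maximally mixed on a subspace of dimension
$2^{\operatorname{rank}B}$.

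Let $\reg W=\reg M_0\reg M\reg U_1\reg U'_1\reg U_2\reg U'_2$. Write $\ket+$
for a uniform superposition, and define an isometry on strings $z=(y,w)$ by
\[
 J\ket z=\ket y_{\reg M_0}\ket z_{\reg M}\,
 \chi(B_1(z))_{\reg U_1\reg U'_1}\,\ket+_{\reg U_2\reg U'_2}.
\]
Let $G$ be the following shallow circuit. It erases $\reg M_0$ by CNOT gates,
applies the cubic phase $(-1)^{u_1^{\mathsf T}B_1(z)u'_1}$, applies $H$ to
$\reg M_0\reg M$, and applies the cubic phase
$G_2=(-1)^{u_2^{\mathsf T}B_2(z)u'_2}$. In both phases $z$ is the current
content of $\reg M$. Then
\begin{equation}\label{eq:GJ}
 GJ\xi=G_2\big(\ket+\otimes(H\xi)_{\reg M}\big).
\end{equation}
Put $\reg R=\reg M_0\reg U_1$ and $\reg R'=\reg U_2$. For flat $\xi$, the state
$\omega=J\xi\xi^*J^*$ has $\omega_{\reg R}=\tau$. The marginal
$(G\omega G^*)_{\reg R'}$ is the mixture of the first marginals of the
$\chi(B_2(z))$ with weights $|(H\xi)_z|^2$. By Lemma~\ref{lem:support} it is
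within $2\epsilon$ of $\tau$, and it equals $\tau$ for a suitable $\xi$ if
$x\in L$.

Suppose $x\notin L$. Let $D$ and $D'$ be the two summands on the right of
\eqref{eq:cover}, conjugated by $J$, so that $JJ^*\le D+D'$. The marginal of
$J\ket z$ on $\reg R$ has a support projection of normalized trace $2^{-n}$ if
$z\in\Omega$, and at most $2^{-n-m_0}$ otherwise. Summing these projections
with the weights in \eqref{eq:cover} gives $Y\ge0$ on $\reg R$ with
\[
 D\le Y\otimes I,\qquad\tr Y\le5\epsilon .
\]
For $z\notin\Omega'$, the marginal of $GJH\ket z$ on $\reg R'$ has a support
projection of normalized trace at most $2^{-m_0}$. In the same way we obtain
$Y'\ge0$ on $\reg R'$ with $GD'G^*\le Y'\otimes I$ and $\tr Y'\le\epsilon$.

\paragraph{Two keys.}
Apply Lemma~\ref{lem:nonlocal} to $G$ and $\reg R$. Let $\reg C$ consist of the
$\alpha$ register and $\reg W$. The keys are $a=(\mu,a')$ and $b=(\beta,b')$.
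Here $\mu$ has the length of $\alpha$, the string $b'$ names a Pauli operator
$\Sigma_{b'}$ of the form $X^{\mathbf x}Z^{\mathbf z}$ on $\reg W$, and $a'$
names one on the qubits of $\reg W$ outside $\reg R'$. Define
\[
 V_{ab}=(Z^\mu\otimes\Sigma_{a'}\Sigma_{b'})E_\beta,\qquad
 P_{ab}=V_{ab}JJ^*V_{ab}^* .
\]

For part 1, take $\rho_{ab}=V_{ab}\omega V_{ab}^*$. Averaging over $b'$
depolarizes $\reg W$, so \eqref{eq:nonlocal} gives $\E_b\rho_{ab}=\tau$.
Averaging over $a$ dephases $\alpha$ and depolarizes the qubits of $\reg W$
outside $\reg R'$. What is left is a uniform $\alpha$ together with a Pauli
conjugate of $(G\omega G^*)_{\reg R'}$. This is within $2\epsilon$ of $\tau$,
and equal to $\tau$ if $x\in L$.

For part 2, take $D_{ab}=V_{ab}DV_{ab}^*$, $D'_{ab}=V_{ab}D'V_{ab}^*$ and
\[
 Y_a=Z^\mu Y^OZ^\mu\otimes I,\qquad
 Y'_b=\sum_\alpha\pr\alpha\otimes
 \Sigma_{b'}\Sigma_{\alpha\beta}(Y'\otimes I)\Sigma_{\alpha\beta}^*\Sigma_{b'}^* .
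\]
Then $Y_aV_{ab}=V_{ab}Y$ and $Y'_bV_{ab}=V_{ab}G^*Y'G$. So $Y_a$ and $Y'_b$
commute with $V_{ab}V_{ab}^*$, and they dominate $D_{ab}$ and $D'_{ab}$. Their
normalized traces are $\tr Y$ and $\tr Y'$. Averaging over $\mu$ gives
$\E_aY_a=(\tr Y)I$ by \eqref{eq:nonlocal}, and averaging over $b'$ gives
$\E_bY'_b=(\tr Y')I$.

For part 3, equation \eqref{eq:GJ} gives
\[
 P_{ab}=N_{ab}\big(\pr+\otimes I_{\reg M}\big)N_{ab}^*,\qquad
 N_{ab}=\sum_\alpha(-1)^{\mu\cdot\alpha}\pr\alpha\otimes
 \Sigma_{a'}\Sigma_{b'}\Sigma_{\alpha\beta}G_2 .
\]
Thus $P_{ab}$ can be measured efficiently. Let
$S_{ab}(\kappa)=N_{ab}X^\kappa N_{ab}^*$, where $\kappa$ ranges over the bit
flips outside $\reg M$. Then $\tr P_{ab}=2^{-|\kappa|}\le\epsilon$. The
operator $N_{ab}$ maps $\ket{\alpha,y}$ to
$\pm\ket{\alpha,y+\mathbf x'(\alpha,b)+\mathbf x''(a)}$, where both shifts and
the exponent of the sign have bounded degree. The shift $\mathbf x''(a)$
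cancels in $S_{ab}(\kappa)$, which therefore has the stated form. \qed

\section{Wild Case}\label{sec:wild}

Let $S,T$ be intersecting sets that witness that $\F$ is wild. Neither contains
the other. Apply Lemma~\ref{lem:group} to $S\setminus T$, $T\setminus S$ and
$S\cap T$. Replacing $R$ by $\mathcal D^*(R)$ preserves the optimum, and
$\mathcal E$ preserves both the violation of a state and its distance from the
feasible set. So we may assume that there are three registers
$\reg A,\reg B,\reg C$, that $\reg{AC}$ and $\reg{BC}$ have the same status,
and that $\reg{ABC}$ has the opposite status. Our arguments will not depend on
the status of the other four sets.

The registers $\reg A$ and $\reg B$ hold the keys. For operators $M_{ab}$ on
$\reg C$ we write $[M_{ab}]=\sum_{a,b}\pr a\otimes\pr b\otimes M_{ab}$.

\subsection{Forbidden Sets with an Allowed Union}\label{sec:first}

\begin{theorem}\label{thm:first}
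Suppose $\reg{AC}$ and $\reg{BC}$ are forbidden and $\reg{ABC}$ is allowed. For
$R=[P_{ab}]$ the optimum is $1$ if $x\in L$ and $O(\epsilon)$ if $x\notin L$.
In both cases some state of violation $O(\epsilon)$ has value $1$.
\end{theorem}

\begin{proof}
Let $\rho$ be the state proportional to $[\rho_{ab}]$ from
Theorem~\ref{thm:family}. It has value $1$. Its three two-register marginals
are within $O(\epsilon)$ of $\tau$, and they determine all its components other
than $\P_{\reg{ABC}}\rho$. Hence the violation is $O(\epsilon)$, and it is zero
if $x\in L$.

If $x\notin L$, then $R\le[Y_a]+[Y'_b]$, where
$[Y_a]-\delta I\in\L_{\reg{AC}}$ and $[Y'_b]-\delta'I\in\L_{\reg{BC}}$. Every
feasible state is orthogonal to these two spaces, so its value is at most
$\delta+\delta'$.
\end{proof}

\subsection{Allowed Sets with a Forbidden Union}\label{sec:second}

Now the feasible states have no component involving all three registers, so
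they cannot detect $P_{ab}$ directly. We instead hide $P_{ab}$ in the
intersection of two large subspaces, one determined by $a$ and one by $b$. We
first describe $P_{ab}$ by nine equations whose sides depend on different keys.
When we append bits to the keys, we keep the names $a$ and $b$.

\begin{lemma}\label{lem:checks}
There is an absolute constant $\eta_0>0$ with the following property. After
appending bits to the keys and adding a register $\reg C'$, there are unitaries
$A_1,\dots,A_9$ efficiently computed from $a$, unitaries $B_1,\dots,B_9$
efficiently computed from $b$, and projections $P'_{ab}$ on $\reg C'$ such
that, for $\tilde P=P_{ab}\otimes P'_{ab}$:
\begin{enumerate}
\item the state proportional to $P'_{ab}$ averages to $\tau$ over the new bits
of either key alone;
\item $A_i\tilde P=B_i\tilde P$ for all $i$;
\item $\max_i\|A_i\psi-B_i\psi\|\ge\eta_0$ for every unit vector $\psi$ with
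$\tilde P\psi=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expand $\theta=\sum_jf_j(w,\kappa)\,g_j(a)\,h_j(b)$ into polynomially many
monomials. For each $j$ append bits $r_j,s_j$ to $a$ and $r'_j,s'_j$ to $b$,
and add a qubit $c_j$ and three further qubits. On those three qubits, and
controlled on $c_j$, define
\[
 F_j=(-1)^{s_j}X^{g_j(a)}\otimes X^{c_j+r_j}\otimes X,\qquad
 F'_j=(-1)^{s'_j}Z^{h_j(b)}\otimes Z\otimes Z^{r'_j}.
\]
Put $c^*_j=g_j(a)h_j(b)+r_j+r'_j$. If $c_j=c^*_j$, these operators commute and
$F'_jF_j$ is a traceless involution. Otherwise they anticommute, and
$\|(I+F'_jF_j)/2\|=1/\sqrt2$.

For a string $\lambda=(\lambda_j)$, define unitaries controlled on $c=(c_j)$ by
\begin{align*}
 A(\kappa,\lambda)&=\sum_w(-1)^{\sum_jf_j(w,\kappa)(c_j+r_j)}\pr w
 \otimes\bigotimes_jF_j^{\lambda_j},\\
 B(\kappa,\lambda)^*&=\sum_w(-1)^{\sum_jf_j(w,\kappa)r'_j}
 \ket{\pi_{b,\kappa}(w)}\bra w\otimes\bigotimes_j(F'_j)^{\lambda_j}.
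\end{align*}
The first depends only on $a$ and the second only on $b$. For each value of
$c$, the product $U(\kappa,\lambda)=B(\kappa,\lambda)^*A(\kappa,\lambda)$ is a
unitary on $\reg C$ depending on $\kappa$, tensored with
$\bigotimes_j(F'_jF_j)^{\lambda_j}$. For $c=c^*$ that unitary is
$S_{ab}(\kappa)$. Hence the projection
\[
 P^\circ=P_{ab}\otimes\pr{c^*}\otimes\bigotimes_j\frac{I+F'_jF_j}2
\]
is fixed by every $U(\kappa,\lambda)$, and
\begin{equation}\label{eq:avg}
 \Big\|\E_{\kappa,\lambda}U(\kappa,\lambda)-P^\circ\Big\|\le1/\sqrt2 .
\end{equation}

Add a register holding $(\kappa,\lambda)$, padded to even length. Let $A_9$ and
$B_9$ apply $A(\kappa,\lambda)$ and $B(\kappa,\lambda)$ controlled on it.
Append strings $\nu$ to $a$ and $\nu'$ to $b$ of the length of this register,
and put $\zeta=Z^{\nu+\nu'}\ket+$. For the permutations $\pi_1,\dots,\pi_8$ of
Fact~\ref{fact:exp}, let
\[
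 A_i=\pi_i^{-1}Z^\nu\pi_iZ^\nu,\qquad B_i^*=Z^{\nu'}\pi_iZ^{\nu'} .
\]
Since $A_i$ is diagonal, $B_i^*A_i=Z^{\nu+\nu'}\pi_iZ^{\nu+\nu'}$, which fixes
$\zeta$. Let $\tilde P=P^\circ\otimes\zeta\zeta^*$. This defines $P'_{ab}$ and
proves part 2.

For part 1, averaging over the $s_j$ removes the terms $F'_jF_j$, averaging
over the $r_j$ makes $c^*$ uniform, and averaging over $\nu$ depolarizes
$\zeta$. The same holds for the primed bits.

For part 3, suppose that all nine distances are at most $\eta$. By
Fact~\ref{fact:exp}, $\psi$ is within $\eta/(1-\lambda_0)$ of its component
$\psi_0\otimes\zeta$, and $P^\circ\psi_0=0$. The expectation of $B_9^*A_9$ in
this component is $1-O(\eta)$. It also equals
$\bra{\psi_0}\E U(\kappa,\lambda)\ket{\psi_0}$, which has modulus at most
$1/\sqrt2$ by \eqref{eq:avg}. So $\eta$ is bounded below.
\end{proof}

\begin{lemma}\label{lem:pair}
There is an absolute constant $0<g<1$ with the following property. After
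enlarging the keys and $\reg C$, there are efficiently measurable projections
$Q_a,Q'_b$ with $\tr Q_a=\tr Q'_b=1/16$ and $\E_aQ_a=\E_bQ'_b=I/16$, and
projections $\Gamma_{ab}$ with $\tr\Gamma_{ab}\le\epsilon$ and
\begin{equation}\label{eq:angle}
 Q_a+Q'_b\le(2-g)I+\Gamma_{ab}.
\end{equation}
If $x\in L$, there are $M_{ab}\ge0$ with $\tr M_{ab}=1$, $\E_bM_{ab}=16Q_a$ and
$\E_aM_{ab}=16Q'_b$. If $x\notin L$, then
$\Gamma_{ab}\le\hat Y_a+\hat Y'_b$ for positive semidefinite operators whose
normalized traces are $O(\epsilon)$ and independent of the keys.
\end{lemma}

\begin{proof}
Index the nine pairs $(A_i,B_i)$ by vectors $i\in\mathbb F_2^4$ of weight at
least two, and put $A_i=B_i=I$ for the other seven vectors. For
$j\in\mathbb F_2^4$ define isometries
\[
 T_a^j=\frac14\sum_i(-1)^{i\cdot j}\ket i\otimes A_i,\qquad
 T'^{\,j}_b=\frac14\sum_i(-1)^{i\cdot j}\ket i\otimes B_i .
\]
Append $e\in\mathbb F_2^4$ to $a$ and $e'\in\mathbb F_2^4$ to $b$, add a
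register with basis $f\in\mathbb F_2^4$, and let
\[
 Q_a=\sum_f\pr f\otimes T_a^{e+f}(T_a^{e+f})^*,\qquad
 Q'_b=I\otimes T'^{\,e'}_b(T'^{\,e'}_b)^* .
\]
To measure $Q_a$, undo $A_i$ controlled on $i$, apply $H$ to $i$, and compare
the result with $e+f$; similarly for $Q'_b$. The claims about traces and
averages follow from $\sum_jT_a^j(T_a^j)^*=I$ and its analogue for $b$.

The isometries $\mathcal V=\ket{e+e'}\otimes T_a^{e'}$ and
$\mathcal V'=\ket{e+e'}\otimes T'^{\,e'}_b$ agree on $\tilde P$. Let
$\Gamma_{ab}=\mathcal V\tilde P\mathcal V^*$. It lies below both projections
and has normalized trace at most $\tr P_{ab}\le\epsilon$.

A sum of two projections has norm at most one plus the norm of their product.
So for \eqref{eq:angle} it suffices to bound from below the distance $\eta$
between unit vectors in the ranges of $Q_a-\Gamma_{ab}$ and
$Q'_b-\Gamma_{ab}$. We may fix $f$. The vectors are then $T_a^j\psi$ and
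$T'^{\,j'}_b\psi'$, where $\tilde P\psi=0$ if $j=j'$. For every $i$,
\[
 \|A_i\psi-(-1)^{i\cdot(j+j')}B_i\psi'\|\le4\eta .
\]
Taking $i=0$ gives $\|\psi-\psi'\|\le4\eta$. If $j\ne j'$, some $i$ of weight
one gives $\|\psi+\psi'\|\le4\eta$, so $\eta\ge1/4$. If $j=j'$, then
$\|A_i\psi-B_i\psi\|\le8\eta$ for all $i$, so $\eta\ge\eta_0/8$.

Suppose $x\in L$. The state $\tilde\rho=\rho_{ab}\otimes P'_{ab}/\Tr P'_{ab}$
is supported on $\tilde P$ and averages to $\tau$ over either key. Let $M_{ab}$
be $\mathcal V\tilde\rho\mathcal V^*=\mathcal V'\tilde\rho\mathcal V'^*$ times
the dimension. The isometry $\mathcal V$ depends on $b$ only through $e'$, and
$\tilde\rho$ does not depend on $e'$. Averaging first over the rest of $b$ and
then over $e'$ gives $16Q_a$. Using $\mathcal V'$ gives the other average.

Suppose $x\notin L$. The operators $D_{ab}\otimes P'_{ab}$ and
$D'_{ab}\otimes P'_{ab}$ are supported on $\tilde P$, so
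\[
 \Gamma_{ab}\le\mathcal V(D_{ab}\otimes P'_{ab})\mathcal V^*
 +\mathcal V'(D'_{ab}\otimes P'_{ab})\mathcal V'^*\le\hat Y_a+\hat Y'_b,
\]
where $\hat Y_a=\sum_f\pr f\otimes T_a^{e+f}(Y_a\otimes I)(T_a^{e+f})^*$ and
$\hat Y'_b=I\otimes T'^{\,e'}_b(Y'_b\otimes I)(T'^{\,e'}_b)^*$. Their
normalized traces are $\delta/16$ and $\delta'/16$.
\end{proof}

\begin{theorem}\label{thm:second}
Suppose $\reg{AC}$ and $\reg{BC}$ are allowed and $\reg{ABC}$ is forbidden. Let
$R=I-\frac12[Q_a+Q'_b]$, and let $\epsilon$ be smaller than a suitable absolute
constant. The optimum is at most $\frac{31}{32}$ if $x\in L$. If $x\notin L$,
some state in $\tau+\L_{\reg{AC}}+\L_{\reg{BC}}$ has value at least
$\frac{31}{32}+\frac g{128}$. In both cases some state of violation
$O(\epsilon)$ has value at least $\frac{31}{32}+\frac g{128}$.
\end{theorem}

\begin{proof}
If $x\in L$, the operator $[M_{ab}-16Q_a-16Q'_b+I]$ has zero partial trace over
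each of the three registers, so it lies in $\L_{\reg{ABC}}$. A feasible $\rho$
is orthogonal to it. Since $M_{ab}\ge0$, we get
$16\ip{[Q_a+Q'_b]}\rho\ge1$. Thus the value of $\rho$ is at most $31/32$.

Let $W_{ab}=(2-g)I-Q_a-Q'_b$. The operator $[W_{ab}]$ has components only in
$\L_\emptyset$, $\L_{\reg{AC}}$ and $\L_{\reg{BC}}$, but it need not be
positive. Using $\E_{a,b}\tr(Q_aQ'_b)=1/256$, we find
\[
 \frac{\E_{a,b}\tr\big((Q_a+Q'_b)W_{ab}\big)}{\E_{a,b}\tr W_{ab}}
 =\frac1{16}\cdot\frac{15/8-2g}{15/8-g}\le\frac1{16}\Big(1-\frac g2\Big).
\]
So $[W_{ab}]$, scaled to trace one, has value at least
$\frac{31}{32}+\frac g{64}$. By \eqref{eq:angle}, $[W_{ab}+\Gamma_{ab}]$ is
positive. Normalizing it gives the nearly feasible state.

If $x\notin L$, then $[W_{ab}+\hat Y_a+\hat Y'_b]$ is positive too. Normalize
it to a state. Its blocks have the form $X_a+X'_b$, with traces independent of
the keys, and its marginal on $\reg C$ is within $O(\epsilon)$ of $\tau$. Use
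Lemma~\ref{lem:local} on $\reg C$ to make this marginal exactly $\tau$. The
blocks keep their form and their traces, so the new state lies in
$\tau+\L_{\reg{AC}}+\L_{\reg{BC}}$. Its value is at least
$\frac{31}{32}+\frac g{64}-O(\sqrt\epsilon)$.
\end{proof}

\subsection{Completion of the Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Let $\varepsilon_0=g/128$. In both cases $R$ is the acceptance operator of an
efficient verifier. Theorem~\ref{thm:first}, or Theorem~\ref{thm:second}
applied to the complement of $L$, shows that
$\class{EXP}\subseteq\class{QMA}_\F$ with gap $\varepsilon_0$. Conversely,
$K_\F$ contains a ball of inverse exponential radius about $\tau$ in its affine
hull, so the ellipsoid method solves the program in exponential time. An
\class{NC} algorithm with error $\varepsilon_0/3$ would give
$\class{EXP}\subseteq\class{PSPACE}$ by~\cite{Bor77}.

Finally, take $x\notin L$ in Theorem~\ref{thm:first} or $x\in L$ in
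Theorem~\ref{thm:second}, and let $\epsilon\to0$. We obtain states of violation
$O(\epsilon)$ whose value exceeds the optimum by at least $\varepsilon_0$.
Their distance from $K_\F$ is at least $\varepsilon_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:process}]
The normalized process matrices form the set $K_\F$ in the last row of the
table in Section~\ref{sec:intro}~\cite{OCB12}. Let each laboratory keep the
register it receives and return halves of EPR pairs. The verifier then holds
the normalized process matrix, up to a transpose, and can run any
$\class{QMA}_\F$ verifier. This family is wild, so all of \class{EXP} is
obtained. For an arbitrary verifier the acceptance probability is linear in the
process, and the ellipsoid method gives the converse.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:jm}]
Take the measurements $\{16Q_a/\dim\reg A\}$ and $\{16Q'_b/\dim\reg B\}$. If
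$x\in L$, the $M_{ab}$ give a joint measurement. Let $x\notin L$ and
$\eta=g/8$, and suppose that the noisy measurements have a joint measurement
$\{\tilde M_{ab}/\dim\reg{AB}\}$. The component of $[\tilde M_{ab}]$ in
$\L_\emptyset+\L_{\reg{AC}}+\L_{\reg{BC}}$ is $I+(1-\eta)[16Q_a+16Q'_b-2I]$.
The state $\rho$ in this space given by Theorem~\ref{thm:second} has
$16\ip{[Q_a+Q'_b]}\rho\le1-g/4$. Hence
$0\le\ip{[\tilde M_{ab}]}\rho\le1-(1-\eta)(1+g/4)<0$, a contradiction.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:open}

For constraints built from partial traces, one closure condition decides both
whether approximate feasibility can be converted to exact feasibility and,
assuming $\class{EXP}\ne\class{PSPACE}$, whether the program can be solved in
\class{NC}.

Our reductions increase the number of qubits polynomially. For explicit
matrices they therefore have quasi-polynomial size, and we do not know whether
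the wild problems are \class{P}-hard under logarithmic space reductions. It is
also open how the classification changes when some registers are required to be
classical, and which tame families remain in \class{NC} when $k$ grows with the
input.

\appendix

\section{Extended Preliminaries}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $\Delta=(\rho_{\reg X}-\sigma)_+$ and
$e=\Tr\Delta=\frac12\|\rho_{\reg X}-\sigma\|_1$. Following~\cite{DR09}, put
$G=\sigma^{1/2}(\sigma+\Delta)^{-1/2}$, with the inverse taken on the support.
Then $G$ is a contraction. Since $\rho_{\reg X}\le\sigma+\Delta$, we have
$G\rho_{\reg X}G^*\le\sigma$. Let $\sigma'$ be the state proportional to
$\sigma-G\rho_{\reg X}G^*$, or any state if this is zero. The channel
\[
 \Lambda(M)=GMG^*+\Tr\big((I-G^*G)M\big)\,\sigma'
\]
maps $\rho_{\reg X}$ to $\sigma$. With $\bar G=(G+G^*)/2\le I$,
\[
 1-\Tr\bar G\rho_{\reg X}\le\Tr(I-\bar G)(\sigma+\Delta)
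 =1+e-\Tr\sigma^{1/2}(\sigma+\Delta)^{1/2}\le e .
\]
So a purification of $\rho$ has fidelity at least $1-e$ with its image under
$\Lambda$. The Fuchs--van de Graaf inequality bounds the trace norm of their
difference by $2\sqrt{2e}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:group}]
Give the registers outside the three groups dimension one. Encode a register of
$q$ qubits into a group of $t+1$ registers as follows. Write independent
uniform strings $\kappa_1,\dots,\kappa_t\in\{0,1\}^{2q}$ in the last $t$
registers. Put the data in the first register, conjugated by the Pauli
operator named by $\sum_i\kappa_i$. The decoder measures the strings and undoes
this operator.

The identity is encoded as a multiple of the identity. Conjugation multiplies
any other Pauli operator $\Sigma$ by a nontrivial character of
$\sum_i\kappa_i$. So $\Sigma$ is encoded as a multiple of
$\Sigma\otimes Z_\Sigma^{\otimes t}$, where $Z_\Sigma$ is the traceless
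diagonal matrix of that character. Applying this to the three groups,
$\mathcal E$ maps $\L_J$ into $\L_{\bigcup_{j\in J}G_j}$, which gives
$\P_\F\mathcal E=\mathcal E\P_{\F'}$. The last identity follows by taking
adjoints, because $\mathcal D^*$ is a multiple of $\mathcal E$.
\end{proof}

\section{Precision Issue}\label{app:precision}

Exponentials of matrices of polynomial norm, and spectral decompositions, can
be approximated in \class{NC} to polynomially many bits; see~\cite{JJUW11}. The
algorithm of Section~\ref{sec:tame} needs only an approximation
$\tilde\rho^{(t)}$ within $\delta/r$ of $\rho^{(t)}$ in trace norm, and a
Hermitian contraction $\Pi^{(t)}$ with
$\ip{\Pi^{(t)}}{\P_\F\tilde\rho^{(t)}}\ge v_\F(\tilde\rho^{(t)})-\delta/\alpha$.
Fact~\ref{fact:mmw} applies to the matrices $N^{(t)}$ that are actually
computed, so errors do not accumulate between rounds, and the output is within
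$O(\delta)$ of the optimum. The verifiers of Section~\ref{sec:wild} can be
implemented exactly with Hadamard, Toffoli and NOT gates.

\end{document}
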